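# ON THE COMPLEXITY OF OPTIMUM STRATIFICATION FOR AN EMPIRIC DISTRIBUTION FUNCTION UNDER NEYMAN ALLOCATION

Claude

*Autonomous unpublished manuscript*

## Summary

Let $n$ integer observations be divided into $l\ge2$ strata, not necessarily intervals, so as to minimize Neyman's criterion $\sum w_i\sigma_i$.

We show that the minimum can be attained to any prescribed accuracy in time $n^{O(\log l)}$, apart from a factor polynomial in the numbers of digits of the data and of the answer. Under the Exponential Time Hypothesis, the order $\log l$ of the exponent is best possible for every sufficiently large fixed $l$. A relative error $\varepsilon$ can also be reached in time polynomial in the input size and $1/\varepsilon$. For bivariate observations, with the trace criterion, even this is impossible unless P = NP.

## 1. Introduction

Let $F$ be a univariate distribution function with finite variance. A stratification is a vector $\phi=(\phi_1,\dots,\phi_l)$ of non-negative measurable functions with sum 1. Let $w_i,u_i,v_i$ be the integrals of $1,x,x^2$ with respect to $\phi_i\,dF$, and let $\sigma_i$ be the standard deviation in the $i$th stratum. Under Neyman allocation of $m$ units, the stratified mean has variance $G_2^2/m$, where

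$$G_2(\phi;F)=\sum_{i=1}^l w_i\sigma_i=\sum_{i=1}^l (w_iv_i-u_i^2)^{1/2}.\tag{1.1}$$

Throughout, allocations are real numbers and there is no finite population correction. The minimization of (1.1) goes back to Dalenius [3].

Taga [1] studied the convergence of optimum stratifications for the empiric distribution function $F_n$. He ended with two questions, one on multivariate distributions and one on algorithms for finite $n$. We take up the second. For proportionate allocation the optimum strata are intervals, so Fisher's dynamic programming [4] applies. The difficulty lies in Neyman allocation.

For a group $A$ of observations, counted with multiplicity, define its *cost*

$$c(A)=|A|\,\sigma_A=\Big\{\sum_{\{x,x'\}\subset A}(x-x')^2\Big\}^{1/2}.\tag{1.2}$$

Let $V$ be the least total cost of a partition of the sample into at most $l$ groups. By Lemma 1 below, $V=n\min_\phi G_2(\phi;F_n)$. A partition is *$(1+\varepsilon)$-optimum* if its cost is at most $(1+\varepsilon)V$.

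Intervals no longer suffice. Take $l=2$ and the sample consisting of $-1$, $1$ and $n-2$ zeros. Putting $-1$ and $1$ together costs $2$, while the best division into two intervals costs $\sqrt{n-2}$. Thus the restriction to intervals can multiply the variance by an unbounded factor.

Isii and Taga [2] described general optimum strata by quadratic boundaries, and Taguri [7] compared general and interval stratifications numerically. Enumeration of the possible boundaries takes time $n^{O(l)}$. The dynamic programming of Bühler and Deutler [5], like the univariate procedures in the recent review [6], searches among intervals only. We know of no earlier improvement on enumeration for the unrestricted problem, and of no lower bound for it.

Theorem 1 reduces the exponent from $O(l)$ to $O(\log l)$ and gives a fully polynomial approximation scheme. Theorem 2 gives the matching lower bound under the Exponential Time Hypothesis (ETH). This hypothesis asserts that, for some $\delta>0$, no deterministic algorithm decides 3-satisfiability on $\nu$ variables in time $O(2^{\delta\nu})$. Under ETH, therefore, univariate Neyman stratification to a prescribed number of digits is neither solvable in polynomial time nor NP-hard. Theorem 3 shows that the bivariate problem is NP-hard.

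Several tools come from elsewhere. Non-crossing optimum partitions occur in other clustering problems (Boros and Hwang [8]). Nonlinear path problems were solved through parametric shortest paths by Nikolova, Kelner, Brand and Mitzenmacher [9]. Lemma 2 is a version of known bounds for such paths [10], [11], [14], and is not claimed as new. Lemma 3 adapts the reflecting recursion of Carstensen [12] and Mulmuley and Shah [13], as presented in [14]. The main new construction is Lemma 4, which realizes arbitrary tables of costs by equally weighted observations on a line, with a number of strata independent of the size of the tables.

## 2. Preparatory lemmas

For $\sigma>0$ define the *price*

$$f_{\mu,\sigma}(x)=\frac{(x-\mu)^2+\sigma^2}{2\sigma},$$

and write $f(A)=\sum_{x\in A}f(x)$. If $A$ has mean $\mu_A$, then

$$f_{\mu,\sigma}(A)=c(A)+|A|\,\frac{(\mu-\mu_A)^2+(\sigma-\sigma_A)^2}{2\sigma}.\tag{2.1}$$

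Hence $c(A)=\inf_{\mu,\sigma} f_{\mu,\sigma}(A)$. The same identity holds for measures.

The *price of a group* $K$ of cost $C>0$ is $f=f_{\mu_K,\sigma_K}$. For any further group $S$, (1.2) gives

$$c(K\cup S)^2=C^2+2Cf(S)+c(S)^2,\qquad c(S)\le f(S).\tag{2.2}$$

Consequently

$$C+t-\frac{t^2}{2C}\le c(K\cup S)\le C+f(S)\qquad\text{for }0\le t\le f(S),\tag{2.3}$$

$$c(K\cup S)=C+f(S)-\frac{f(S)^2}{2C}+O\Big(\frac{f(S)^3}{C^2}+\frac{c(S)^2}{C}\Big).\tag{2.4}$$

A partition is *non-crossing* if there are no $x_1<x_2<x_3<x_4$ with $x_1,x_3$ in one stratum and $x_2,x_4$ in another.

**LEMMA 1.** *If $F$ has finite variance, the infimum of $G_2(\phi;F)$ equals its infimum over non-crossing partitions of the line. For $F_n$ it is attained by such a partition, which in particular keeps equal observations together.*

**PROOF.** Given $\phi$, choose by (2.1) prices $f_i$ such that $\sum_i\int f_i\phi_i\,dF$ is arbitrarily close to $G_2(\phi;F)$. Assign each $x$ to the first $i$ minimizing $f_i(x)$. This partition has criterion at most $\int\min_i f_i\,dF\le\sum_i\int f_i\phi_i\,dF$.

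It is non-crossing, because the quadratic $f_i-f_j$ cannot alternate between positive and non-positive values at four points. A sample has only finitely many partitions, so the last assertion follows. ∎

**LEMMA 2.** *Let an acyclic directed graph have $q\ge2$ vertices and no parallel edges. Let its edge lengths be affine functions of $\lambda\in\mathbb R^3$ with rational coefficients. For $k\ge2$, one can list a family of paths in time $q^{O(\log k)}$ times a polynomial in the input length, with the following property. For every $\lambda$ and every path of at most $k$ edges, some listed path has the same ends and is no longer at $\lambda$.*

**PROOF.** At stage $j$ we keep open convex polyhedra whose closures cover $\mathbb R^3$. Each carries a table giving, for every pair of vertices, a path that is shortest throughout the polyhedron among paths of at most $2^j$ edges, if there is any. Stage 0 has a single polyhedron.

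For the next stage, each pair has at most $q$ candidates, obtained by concatenating two table entries. Comparing candidates defines at most $q^4$ planes. These cut a polyhedron into $O(q^{12})$ pieces, on each of which all comparisons are decided. The pieces are found by inserting the planes one at a time and using linear programming.

Stop at $j=\lceil\log_2k\rceil$. By continuity the tables remain valid on the closures. ∎

A *chain problem* with parameters $T,N,U\ge2$ is the minimization of

$$Q(z)=\sum_{i=1}^{T-1}g_i(z_i,z_{i+1})-h(z)^2,\qquad h(z)=\sum_{i=1}^T h_i(z_i).\tag{2.5}$$

Each $z_i$ ranges over $N$ labels, and the $g_i,h_i$ are tables of integers bounded by $U$ in absolute value.

We shall twice use the numbers $s_N(a)=a+2Na^2\le 3N^3$, $1\le a\le N$. The sum $s_N(a)+s_N(b)$ determines $a+b$, by reduction modulo $2N$, and then $a^2+b^2$. Thus

$$s_N(a)+s_N(b)\ \text{ determines the unordered pair }a,b.\tag{2.6}$$

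**LEMMA 3.** *From a graph on $M$ vertices and an integer $k\ge2$, one can construct a chain problem with $T=2^k$, $N=3kM^3+1$ and $U=N^{O(k)}$, in time $(TN)^{O(1)}$. Its minimum is $0$ if the graph has a clique of size $k$, and at least $1$ otherwise.*

**PROOF.** Put $H=3kM^3$ and $b=1/(100H)$, and use the labels $0,\dots,H$. For a sequence $z$ of length $2^j$, let $z'$ be its first half and $z''$ its second half read backwards.

Every sequence of length 1 is called *regular*. A longer sequence is regular if $z'$ is regular and $z''$ is obtained by adding one integer $d_j$ to all entries of $z'$. Its *digits* are those of $z'$, followed by $d_j$. So $|d_i|\le H$, and the entries of a regular sequence are

$$z_1+\sum_{i\in I}d_i,\qquad I\subset\{1,\dots,j\},$$

with each $I$ occupying a fixed position.

For $|\lambda|\le4b^{j+1}$ we define functions $g^\lambda,h^\lambda$ of sequences of length $2^j$. If $j=0$, put $h^\lambda=\lambda z_1$ and $g^\lambda=\lambda^2z_1^2$. If $j\ge1$, put $\lambda'=2\lambda-2b^j$ and $\lambda''=2b^j$, both at most $4b^j$ in absolute value. Let $r,s$ be the first and last entries of $z$, and let $d$ be the difference of its two middle entries. Define

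$$h^\lambda(z)=\tfrac12\{h^{\lambda'}(z')+h^{\lambda''}(z'')\},\qquad g^\lambda(z)=\tfrac12\{g^{\lambda'}(z')+g^{\lambda''}(z'')\}-Z,$$

$$Z=\tfrac14\{\lambda'^2r^2+\lambda''^2s^2-\lambda'\lambda''(r^2+s^2-d^2)\}.$$

Then $h^\lambda$ is linear, and every term of $g^\lambda$ involves one entry or two adjacent entries. Also $|Z|\le16H^2b^{2j}=0.0016\,b^{2j-2}$. Writing $q=g^\lambda-(h^\lambda)^2$, and using primes for the two halves, we have

$$q=\tfrac12(q'+q'')+\tfrac14(h'-h'')^2-Z.\tag{2.7}$$

We prove by induction that regular sequences have $q=0$ and $h^\lambda=\lambda z_1+\sum_i d_ib^i$, and that all other sequences have $q\ge b^{2j-1}$. This is clear for $j=0$. For $j\ge1$ there are three cases.

* If $z$ is regular, then $s=r+d_j$ and $d^2=d_j^2$. Hence $Z=\frac14(\lambda'r-\lambda''s)^2=\frac14(h'-h'')^2$, so $q=0$. Moreover $\frac12(\lambda'r+\lambda''s)=\lambda r+d_jb^j$.
* If both halves are regular but $z$ is not, their digits differ. From the first differing digit, their sums $\sum_i d_ib^i$ differ by at least $0.97\,b^{j-1}$. Since $|\lambda'r-\lambda''s|\le0.08\,b^{j-1}$, we get $|h'-h''|\ge0.8\,b^{j-1}$. Now (2.7) gives $q\ge b^{2j-1}$.
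* If a half is not regular, then $q\ge\frac12b^{2j-3}-|Z|\ge b^{2j-1}$.

Take $j=k$ and $\lambda=0$. Multiplying $h^0$ by $(200H)^k$ and $g^0$ by its square gives integer tables bounded by $N^{O(k)}$. Finally, add a penalty 1 for each of the following conditions that fails. Each concerns a single entry.

* The entry at $I=\emptyset$ is $0$.
* The entry at each $I=\{i\}$ is $s_M(a)$ for some vertex $a$.
* The entry at each two-element set $I$ is $s_M(a)+s_M(a')$ for some edge $\{a,a'\}$.

By (2.6), the value $0$ is attained exactly when the graph has a clique of size $k$. ∎

**LEMMA 4.** *From a chain problem one can compute, in time polynomial in $T,N,\log U$, a sample of $n$ integers and rational numbers $V_0$ and $\Gamma>0$ with the following properties. The observations have $O(\log(TNU))$ bits, $N\le n\le(TN)^{O(1)}$, and for $l=6T+3$,*

$$\big|V-V_0-\Gamma\min_zQ(z)\big|\le\Gamma/4,\qquad V/\Gamma\le(TNU)^{O(1)}.\tag{2.8}$$

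**PROOF.** The sample will have one very wide stratum, the *background*, and a row of $3T+1$ *cells* with two narrow strata each. Neighbouring cells share a cluster of observations, a *junction*, and leave exactly one of them to the background. The observation left over records a label. The cells produce the terms $g_i$, and the concavity of the background cost produces $-h^2$.

We use real observations first and round them at the end. Write $O^*(t)$ for a quantity bounded by $(TN)^A t$, with $A$ an absolute constant. Let $\Lambda$ be the square of 10 times a sufficiently large fixed power of $TN$. The constants in $O^*$ do not depend on that power, so $O^*(\Lambda^{-1/2})$ is smaller than each margin used below. Put

$$\Theta=96N^6,\quad R=9\Theta,\quad P=7\Theta+4,\quad \gamma=\frac1{8R},\quad\eta=\frac{\gamma}{2R(3T+1)},\quad\omega=\Lambda^{-3}.$$

*Step 1. Junctions and background.* Junction $j$, for $0\le j\le3T+1$, has one observation for each *place* $p=1,\dots,R$. The nominal position of this place is $2j+\omega(p-\frac12)$.

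Some places are *markers*. Junctions $0$ and $3T+1$ each have one marker, at place $P$ and in its nominal position. For $1\le i\le T$ and a label $a\in\{1,\dots,N\}$, put

$$\theta_i(a)=8s_N(a)\quad(i\text{ odd}),\qquad \theta_i(a)=32N^3s_N(a)\quad(i\text{ even}).$$

Junctions $3i-2,\ 3i-1,\ 3i$ have markers with label $a$ at the respective places

$$P+\theta_i(a),\qquad P-2\theta_i(a),\qquad P+\theta_i(a).$$

All marker places lie in $[5\Theta+4,\,8\Theta+4]$ and are congruent to 4 modulo 8.

Let $x_i=2(3i-1)+\omega(P-\frac12)$ and $\vartheta=\omega\theta_i(a)$. The actual positions of these three markers are

$$x_i+\vartheta-r,\qquad x_i-2\vartheta,\qquad x_i+\vartheta+r,\qquad r=\big\{4-3\vartheta^2+\tfrac12\tau h_i(a)\big\}^{1/2},\tag{2.9}$$

where $\tau$ is fixed below. Their sum is $3x_i$, and their sum of squares is $3x_i^2+8+\tau h_i(a)$.

A maximal run of other places in a junction is a *block*. All observations of a block are put at the mean of their nominal positions.

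The *background core* consists of $\Lambda^{7/2}$ observations at each of $\pm2\Lambda$. Its cost is $4\Lambda^{9/2}$ and its price is

$$f^*(x)=\Lambda+x^2/(4\Lambda).$$

For a sequence of labels $z$, let $B_z$ consist of this core, the three markers with label $z_i$ for each $i$, the places $p\le P$ of junction $0$, and the places $p\ge P$ of junction $3T+1$. Its size $w$ and its sum do not depend on $z$ or $\tau$. By (2.9),

$$c(B_z)=\{D^2+w\tau h(z)\}^{1/2},\tag{2.10}$$

where $D$ is also independent of $z$ and $\tau$, and $1\le D=O^*(\Lambda^{9/2})$. Set

$$\kappa=\frac1{100\Lambda^6D^2(TU)^3},\qquad\tau=\frac{\kappa D^2}{w},\qquad\Gamma=\frac{D\kappa^2}8.$$

Each marker is then within $O^*(\Lambda^{-6})$ of its nominal position.

*Step 2. Cells.* Cell $j$, for $0\le j\le3T$, lies between junctions $j$ and $j+1$. We suppress its index. Let $m$ and $\rho$ be the midpoint and half-length of the interval with ends

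$$x_-=2j+\omega R+\omega\gamma/2,\qquad x_+=2j+2-\omega\gamma/2.$$

Put $\sigma=\rho^2/(2f^*(m))$ and $\mu=m(1-\sigma/(2\Lambda))$. Comparing coefficients gives

$$f_{\mu,\sigma}(x)-f^*(x)=\Big(\frac1{2\sigma}-\frac1{4\Lambda}\Big)(x-x_-)(x-x_+).\tag{2.11}$$

Also $2\Lambda\sigma=1+O^*(\Lambda^{-2})$ and $\mu=2j+1+O^*(\Lambda^{-2})$. The cell contains the following observations.

* The *main core* has $2\Lambda^5$ observations, four fifths at $\mu-\sigma/2$ and one fifth at $\mu+2\sigma$. Its price is $f_{\mu,\sigma}$.
* The *auxiliary core* has $\Lambda^7$ observations, half at each of $\mu'\pm\sigma'$. Here $\sigma'=2\sigma/(\Lambda^2+1)$ and $\mu'=\mu+\sigma+\Lambda\sigma'$.
* *Switch* $e$, for $1\le e\le R$, has $2\Lambda^3$ observations at $\mu+\sigma+y_e\Lambda^{-4}$.

The vector $y$ will be chosen in the box

$$|y_e-y_e^0|\le\tfrac14,\qquad y^0_e=e-\tfrac12(R+1).\tag{2.12}$$

All estimates below are uniform on this box.

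Both cores cost $\Lambda^4(1+O^*(\Lambda^{-2}))$. At $\mu+\sigma$ both prices equal $\sigma$, and their slopes are $1$ and $-\Lambda$. Put $\Pi=2\Lambda^3\sigma=\Lambda^2(1+O^*(\Lambda^{-2}))$. The total price of switch $e$ is then

$$\Pi+O^*(\Lambda^{-1})\ \text{ for the main core},\qquad\Pi-2y_e+O^*(\Lambda^{-1})\ \text{ for the auxiliary core}.\tag{2.13}$$

*Step 3. The cost of a cell.* A *state* of the cell is a pair $(e,S)$, where $0\le e\le R$ and $S$ is a union of markers and blocks of the two adjacent junctions. Let $K_e$ be the main core with the first $e$ switches, and $K'_e$ the auxiliary core with the other switches. Put

$$E(e,S)=c(K_e\cup S)+c(K'_e)-f^*(S).$$

By (2.4) and (2.13),

$$E(e,\emptyset)=C_1-2\sum_{i>e}y_i-\tfrac12e^2-\tfrac12(R-e)^2+O^*(\Lambda^{-1}),\tag{2.14}$$

where $C_1$ is independent of $e$ and $y$.

The switches form a fraction $O^*(\Lambda^{-2})$ of $K_e$, and lie at distance $\sigma(1+O^*(\Lambda^{-3}))$ from $\mu$. Therefore $K_e$ has mean $\mu+\frac12e\omega+O^*(\Lambda^{-5})$ and standard deviation $\sigma(1+O^*(\Lambda^{-4}))$.

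Rank the places of each adjacent junction $1,\dots,R$, starting from the end nearest the cell. By (2.11), at the nominal position of rank $p$, the price of $K_e$ minus $f^*$ is

$$\Lambda^{-2}(2p-1+\gamma\mp e)+O^*(\Lambda^{-3}).$$

The minus sign applies in the right junction and the plus sign in the left. For a block, $p$ is replaced by its mean rank, which leaves the sum over the block unchanged. The displacement of a marker is absorbed in the error.

Let $S$ have $\alpha$ observations on the left and $\beta$ on the right. The sum of $2p-1$ over their ranks is $\alpha^2+\beta^2+\Delta(S)$, where $\Delta(S)$ is a non-negative integer. It vanishes exactly when $S$ consists of the lowest ranks on both sides. The quadratic term of (2.4) is $-\frac12\Lambda^{-2}(\alpha+\beta)^2+O^*(\Lambda^{-4})$, and the remainder is $O^*(\Lambda^{-4})$. Hence

$$\Lambda^2\{E(e,S)-E(e,\emptyset)\}=\Delta(S)+\tfrac12(\beta-\alpha-e)^2-\tfrac12e^2+\gamma(\alpha+\beta)+O^*(\Lambda^{-1}).\tag{2.15}$$

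*Step 4. Designated states.* Consider a marker at place $p$ of the left junction and a marker at place $p'$ of the right junction. In cells $3i-2$ and $3i-1$, call this pair *admissible* if the labels agree. In all other cells every pair is admissible.

An admissible pair is the only pair of markers for that cell with the sum $p+p'$. In cells $3i-2$ and $3i-1$ this holds because $\theta_i(a)-2\theta_i(b)=-\theta_i(a')$ implies $a=b=a'$, by (2.6). In cells $3i$ with $1\le i<T$, it follows from the different scales of $\theta_i$ and $\theta_{i+1}$. In the two end cells it is immediate.

An admissible pair defines a *designated state* $(e,S_e)$. The group $S_e$ consists of the junction observations strictly between the two markers, and

$$e=\beta-\alpha=p+p'-R-1\in\{1,\dots,R\}.$$

Different admissible pairs give different $e$. We claim that, for such an $e$,

$$\Lambda^2\{E(e,S)-E(e,S_e)\}\ge2\gamma-O^*(\Lambda^{-1})\qquad(S\ne S_e).\tag{2.16}$$

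If $\Delta(S)>0$ or $\beta-\alpha\ne e$, this follows from (2.15), since $\frac12-2R\gamma\ge2\gamma$.

Otherwise $S$ consists of the lowest ranks and divides no block. Modulo 8 we then have $\alpha\in\{0,4,5\}$, $\beta\in\{0,3,4\}$ and $\beta-\alpha\equiv-1$. This leaves $(\alpha,\beta)\equiv(4,3)$ or $(5,4)$. So $S$ extends between two markers and contains neither or both. Their places have the sum $p+p'$, so they are the given markers. As $S\ne S_e$, it contains both, and (2.15) gives the increase $2\gamma$. This proves (2.16).

*Step 5. Exact adjustment of the costs.* For a designated state put

$$t_e=-\Lambda^{-2}\eta|S_e|+\xi_e,$$

where

$$\xi_e=\begin{cases}\Gamma g_i(a,b)&\text{in cell }3i\ (1\le i<T),\text{ with labels }a,b,\\[2pt] \big(\frac{\tau}{4\Lambda}-\frac{D\kappa}2\big)h_i(a)&\text{in cell }3i-2,\text{ with label }a,\\[2pt] 0&\text{otherwise.}\end{cases}$$

Note that $|\xi_e|\le\Lambda^{-6}$. For all other $e$, including $0$, put $S_e=\emptyset$ and $t_e=\Lambda^{-2}R^2$. We choose $y$ so that, for some constant $E_*$ of the cell,

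$$E(e,S_e)=E_*+t_e\qquad(0\le e\le R)\tag{2.17}$$

holds exactly. For $1\le e\le R$ define

$$\Psi_e(y)=E(e,S_e)-E(e-1,S_{e-1})-t_e+t_{e-1}.$$

By (2.14) and (2.15), $\Psi_e(y)=2(y_e-y^0_e)+O^*(\Lambda^{-1})$.

The derivative of $c(A)$ with respect to one observation $x\in A$ is $(x-\mu_A)/\sigma_A$. At a switch in $K_e\cup S_e$ this is $O(1)$. At a switch in $K'_e$ it is $-\Lambda(1+O^*(\Lambda^{-2}))$, because the switches change the auxiliary mean by $O^*(\Lambda^{-6})$ and its standard deviation by a factor $1+O^*(\Lambda^{-2})$.

Multiplying by $2\Lambda^3\cdot\Lambda^{-4}$, we find that $\partial E(e,S_e)/\partial y_i$ is $O^*(\Lambda^{-1})$ for $i\le e$, and $-2+O^*(\Lambda^{-1})$ for $i>e$. So the Jacobian of $\Psi$ is $2I+O^*(\Lambda^{-1})$.

Thus $y\mapsto y-\frac12\Psi(y)$ maps the box (2.12) into itself, with Lipschitz constant at most $\frac12$ in the maximum norm. Its fixed point satisfies (2.17).

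*Step 6. The form of an optimum.* There are exactly $l=6T+3$ cores. Take an optimum partition that keeps equal observations together.

Attach the junction observations to the background core and the switches to their main cores. By (2.3) this partition costs $O^*(\Lambda^{9/2})$. On the other hand, two values with multiplicities $k,k'$ at distance $d$ cost $\sqrt{kk'}\,d$. For values from different cores this is at least $\Lambda^5/10$, and costs increase when observations are added. So no stratum of the optimum meets two cores. It follows that each stratum contains exactly one whole core.

Call an assignment *proper* if each junction observation goes to the background or to an adjacent main stratum, and each switch goes to a stratum of its own cell. Give a junction observation the nominal price $\Lambda$, and a switch the nominal price $\Pi$ of its cell. A proper choice has the nominal price up to $O^*(1)$, and any other choice exceeds it by at least $\Lambda$.

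Let $C_2$ be the sum of all core costs and nominal prices. By (2.3), a proper assignment costs at most $C_2+O^*(1)$. For an improper one, use the lower bound in (2.3) after truncating each price at its nominal value plus $\Lambda$. Then $t=O^*(\Lambda^2)$ and $C\ge\Lambda^4/2$, so the cost is at least $C_2+\Lambda-O^*(1)$. Hence the optimum is proper.

In each cell, the mean of the main stratum is now to the left of all the switches, and that of the auxiliary stratum is to their right. Suppose a switch in the main stratum lay to the right of one in the auxiliary stratum. Exchanging them would lower the total price at the old means and standard deviations, and so would lower the cost by (2.1). Therefore every cell is in a state $(e,S)$.

Apply (2.3) to the background. Then $\Lambda^2$ times the total cost is a constant plus

$$\sum_{\text{cells}}\Lambda^2\{E(e,S)-E_*\}+O^*(\Lambda^{-1/2}).\tag{2.18}$$

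Up to errors $O^*(\Lambda^{-1})$, a designated state contributes $-\eta|S_e|\in[-2R\eta,0]$. Every other state contributes at least $2\gamma-2R\eta$. This follows from (2.16) if $e$ belongs to an admissible pair, and otherwise from (2.15) and $t_e=\Lambda^{-2}R^2$. So if any cell is not in a designated state, (2.18) is at least $\gamma-O^*(\Lambda^{-1/2})$.

If all cells are in designated states, (2.18) equals $-\eta\sum|S_e|+O^*(\Lambda^{-1/2})$. The groups $S_e$ are disjoint, and distinct markers of a junction are separated by a block. Hence each inner junction leaves at least one observation to the background. It leaves exactly one if and only if its two cells use the same marker.

Agreement at all inner junctions is possible, and occurs exactly when the states come from a sequence of labels $z$ and the background is $B_z$. The optimum therefore has this form.

*Step 7. The value of the optimum.* For the partition belonging to $z$, the sum $\sum|S_e|$ is constant. By (2.9), $\sum f^*(S_e)$ is a constant minus $\tau h(z)/(4\Lambda)$. By (2.10) and (2.17), its cost is exactly a constant plus

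$$\Gamma\sum_i g_i(z_i,z_{i+1})+D\Big\{\sqrt{1+\kappa h(z)}-1-\tfrac12\kappa h(z)\Big\}.$$

Taylor's formula shows that this differs from $\Gamma Q(z)$ by at most $D(\kappa TU)^3\le0.08\,\Gamma$.

Moving every observation by at most $\zeta$ changes the cost of any partition by at most $n\zeta$, since $c(A)$ is $|A|^{1/2}$ times the Euclidean norm of the centred observations. As $\Gamma\ge(TNU)^{-O(1)}$, it suffices to compute the observations, the constant and $\Gamma$ to $O(\log(TNU))$ binary places. Arithmetic, square roots and iteration of the contraction in Step 5 do this in polynomial time. Multiplication by a common power of 2 makes the observations integers and gives (2.8). ∎

## 3. Main theorems

Running times count bit operations. Each observation is an integer of at most $B$ bits.

**THEOREM 1.** *For $2\le l\le n$ and $0<\varepsilon<1$, a non-crossing $(1+\varepsilon)$-optimum stratification of a univariate sample can be found in time*

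$$\big(nB\log(2/\varepsilon)\big)^{O(1)}\cdot\min\big\{n^{O(\log l)},\ 1/\varepsilon\big\}.\tag{3.1}$$

*The same holds for $n$ distinct values with positive integer frequencies of at most $B$ bits.*

**PROOF.** We may take $\varepsilon$ to be a power of 2. If there are at most $l$ distinct values the problem is trivial. Otherwise $V\ge1$, since each $c(A)^2$ is an integer.

Number the distinct values in increasing order. Let $V(a,b,k)$ be the minimum cost for the values with indices in $(a,b]$ and at most $k$ strata. By induction on $k$ we compute a rational number $\hat V(a,b,k)$ and a non-crossing partition whose cost does not exceed it.

For given $a,b,k$, form a graph with vertices $(i,r)$, where $a\le i\le b$ and $0\le r<k$. For $i<i'$ it has two kinds of edges.

* A *run* edge $(i,r)\to(i',r)$ gives the values in $(i,i']$ to one distinguished stratum $A$.
* A *gap* edge $(i,r)\to(i',r')$, with $r<r'$, uses the stored partition of $(i,i']$ into at most $r'-r$ strata. Its length is $\hat V(i,i',r'-r)$.

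A path from $(a,0)$ to a vertex $(b,r)$ describes a non-crossing partition with at most $k$ strata. Its cost is at most $c(A)+g$, where $g$ is the total length of its gap edges.

Take an optimum non-crossing partition, and let $A^*$ be the stratum of the first value. Every other stratum lies within a single gap of $A^*$, counting the part after its last value as a gap, for otherwise it would cross $A^*$. This gives a path with fewer than $2k$ edges. Let $g^*$ be its gap length.

Give each run edge the total price $f_{\mu,\sigma}$ of its observations. This is linear in the three coefficients of the quadratic $f_{\mu,\sigma}$. We use the graph in either of two ways.

*First method.* List the paths of Lemma 2. For each price $f$, some listed path with the required ends satisfies

$$c(A)+g\le f(A)+g\le f(A^*)+g^*.$$

The list is finite, so by (2.1) one of its paths has $c(A)+g\le c(A^*)+g^*$. Round each $c(A)$ up to a multiple of $\varepsilon/l$, and let $\hat V(a,b,k)$ be the least resulting value of $c(A)+g$.

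The gaps use at most $k-1$ strata in all. Induction therefore gives $\hat V(a,b,k)\le V(a,b,k)+k\varepsilon/l$. There are polynomially many graphs, each with $O(n^2)$ vertices, which proves the first bound in (3.1).

*Second method.* Put $q=\lceil2\varepsilon^{-1/2}\rceil$, and consider the parameters

$$\mu=x+is/q\quad(|i|\le q),\qquad\sigma=js/q\quad(1\le j\le q).$$

Here $i,j$ are integers, $x$ is an observed value, and $s$ is a power of 2 between $2^{-B}/n$ and $2^{B+1}$. There are $O(n(B+\log n)/\varepsilon)$ such pairs.

If $c(A^*)>0$, one such $s$ satisfies $s/2<\sigma_{A^*}\le s$, and some value of $A^*$ lies within $\sigma_{A^*}$ of its mean. Hence some listed pair satisfies

$$|\mu-\mu_{A^*}|\le 2\sigma_{A^*}/q,\qquad 0\le\sigma-\sigma_{A^*}\le2\sigma_{A^*}/q.$$

By (2.1), $f_{\mu,\sigma}(A^*)\le(1+\varepsilon)c(A^*)$.

Compute a shortest path for every listed pair. To cover $c(A^*)=0$, also consider the paths consisting of the first value, at length zero, followed by at most one gap. Let $\hat V(a,b,k)$ be the least length found. Induction gives

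$$\hat V(a,b,k)\le(1+\varepsilon)c(A^*)+g^*\le(1+\varepsilon)V(a,b,k).$$

Each stored number is a sum of at most $l$ total prices, so its bit length is polynomial. This proves the second bound. ∎

*Remark.* Rounding enters the first method only to compare sums of square roots. With exact real arithmetic and square roots at unit cost, it finds an exact optimum in $n^{O(\log l)}$ operations.

The proof of Theorem 2 of [1] uses uniform convergence over partitions into $l$ intervals. The example in Section 1 shows that a larger class is needed. Lemma 1 supplies it, and also covers approximate optima.

**COROLLARY.** *Let the observations be independent with a common distribution $F$ of finite variance. Let $\phi_n$ be non-crossing partitions of the line that are $(1+\varepsilon_n)$-optimum for $F_n$, where $l$ is fixed and $\varepsilon_n\to0$. Then $G_2(\phi_n;F)\to\inf_\phi G_2(\phi;F)$ almost surely.*

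**PROOF.** A non-crossing partition with $l$ strata consists of at most $2l-1$ intervals. By Lemma 1 of [1], the empiric integrals of $1,x,x^2$ converge almost surely, uniformly over intervals. Hence $G_2(\phi;F_n)-G_2(\phi;F)\to0$ uniformly over non-crossing partitions. By our Lemma 1, both infima may be taken over this class. ∎

**THEOREM 2.** *There is an absolute constant $A$ for which the following holds. Consider the task of finding a $(1+n^{-A\log l})$-optimum stratification of $n$ equally weighted univariate observations, each an integer of at most $A\log l\,\log n$ bits.*

*This task is W[1]-hard with parameter $l$. If ETH holds, there are constants $\delta>0$ and $l_0$ such that no deterministic algorithm*

1. *performs it in time $O(n^{\delta\log l})$, for any fixed $l\ge l_0$;*
2. *performs it for all $l$ in time $O(n^{\delta\log n})$;*
3. *finds a $(1+\varepsilon)$-optimum stratification for all samples, $l$ and $\varepsilon$ in time $(nB)^{O(1)}\varepsilon^{-\delta}$.*

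**PROOF.** Apply Lemmas 3 and 4 to a graph on $M$ vertices and an integer $k$. In time $(2^kM)^{O(1)}$ we obtain a sample with

$$l=6\cdot2^k+3,\qquad kM\le n\le(2^kM)^{O(1)},\qquad B=O(k\log(kM)).$$

If there is a clique of size $k$, then $V\le V_0+\Gamma/4$. Otherwise $V\ge V_0+3\Gamma/4$. By (2.8), the cost of a $(1+\varepsilon)$-optimum partition distinguishes these cases for some $\varepsilon=(kM)^{-O(k)}$. This fixes $A$. The clique problem is W[1]-hard with parameter $k$ [17], so the first assertion follows.

The number of strata may be increased without changing $V$. For each additional stratum, add one observation whose distance from all the others exceeds an upper bound for $V$.

By [15], ETH implies that for some $\delta_0>0$, three-colourability of graphs on $\nu$ vertices cannot be decided in time $O(2^{\delta_0\nu})$. Divide the vertices of such a graph into $k$ nearly equal groups. Form a new graph whose vertices are the proper colourings of single groups, and join compatible colourings of different groups. It has $M\le k3^{\lceil\nu/k\rceil}$ vertices, and has a clique of size $k$ exactly when the original graph is three-colourable.

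The resulting sample size and construction time are $2^{O(k+\nu/k)}$, with an absolute constant in the exponent.

For (1), take the largest $k$ with $6\cdot2^k+3\le l$. The assumed algorithm would decide three-colourability in time $O(2^{O(\delta+1/k)\nu})$. This is impossible if $\delta$ is small and $l$ is large.

For (2), take $k=\lceil\sqrt\nu\,\rceil$. Then $n=2^{O(\sqrt\nu)}$ and $n^{\delta\log n}=2^{O(\delta\nu)}$, which gives the same contradiction.

For (3), note that for fixed $k$ and large $\nu$ we have $1/\varepsilon=2^{O(\nu)}$, again with an absolute constant. Choose $\delta$ so that $\varepsilon^{-\delta}\le2^{\delta_0\nu/2}$. Whatever the degree of the polynomial factor, a large enough fixed $k$ makes that factor and the construction time $O(2^{\delta_0\nu/2})$. This completes the proof. ∎

For bivariate observations, replace $(x-x')^2$ in (1.2) by $\|x-x'\|^2$. Then $\sigma_A^2$ is the trace of the covariance matrix of $A$. Minimizing the total cost minimizes the sum of the variances of the two stratified means under optimum allocation.

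**THEOREM 3.** *For this criterion, with $l$ part of the input, it is NP-hard to find a $(1+1/(40n^2))$-optimum partition of $n$ distinct points of $\mathbb Z^2$.*

**PROOF.** It is NP-complete to decide whether a given set of $n$ lattice points contains $q$ disjoint *squares*, each consisting of the four corners of a unit square. This is the $2\times2$ tile salvage problem of [16]. We may assume $4q\le n$. Put $l=n-3q$.

A set $A$ of $m$ lattice points meets at least $2\sqrt m$ rows and columns in all. It therefore has at most $2m-2\sqrt m$ pairs at distance 1, and all other pairs have squared distance at least 2. Hence $c(A)^2\ge m^2-3m+2\sqrt m$, which is equivalent to

$$9c(A)^2-8(m-1)^2\ge(\sqrt m-1)^2(\sqrt m-2)(\sqrt m+4).$$

The left side is an integer. It is positive for $m>4$, and for $m=4$ unless $A$ is a square. It is also positive for $m=2,3$, where $c(A)^2\ge1$ and $c(A)^2\ge4$ respectively. Thus

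$$c(A)\ge\tfrac{\sqrt8}3(m-1),$$

with equality for single points and squares, and with an excess of at least $1/(18n)$ in all other cases.

For every partition into at most $l$ non-empty groups, $\sum(|A|-1)\ge3q$. So $V=\sqrt8\,q\le n$ if there are $q$ disjoint squares, and $V\ge\sqrt8\,q+1/(18n)$ otherwise. The stated accuracy distinguishes the two cases. ∎

## 4. Conclusion

For the criterion (1.1), the algorithmic question of [1] has the following answer. A univariate sample can be stratified to within any inverse polynomial relative error in polynomial time, and to within any prescribed number of digits with the exponent $O(\log l)$. Under ETH this exponent is of the right order, and the power of $1/\varepsilon$ in a polynomial approximation scheme cannot be made arbitrarily small. For the trace criterion in two dimensions, there is no fully polynomial approximation scheme unless P = NP.

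Three questions are left open.

1) What is the best constant multiplying $\log l$ in the exponent? We have not tried to make the algorithms fast for small $l$.

2) Does Theorem 1 extend to integer allocations with the finite population correction?

3) In a fixed dimension greater than one, can every fixed relative error be reached in polynomial time when $l$ is part of the input?
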